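# A Converse to the Global Convergence of the Regularized Gauss-Newton Algorithm for Lipschitz Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized generalized Gauss-Newton algorithm converges globally when the inner map has uniformly surjective Jacobians. In nonlinear control, this property is known to follow from feedback linearization. We prove converses for Euler discretizations of smooth, globally Lipschitz dynamics, when the guarantee is required on arbitrarily short horizons.

With one input, all steering problems are solvable and have connected sublevel sets if and only if the system is a monotone cascade in orthonormal coordinates. With any number of inputs, for control-affine dynamics with bounded second derivatives, the algorithm steers with a mesh-independent global complexity bound if and only if every time-varying linear system with coefficients in the closed convex hull of the Jacobians is controllable on every interval. This forces a common staircase form on the Jacobians. Every Gaussian smoothing of the system is then differentially flat. The system itself is flat if the bound survives a slight amplification of the nonlinearity.

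**Keywords:** Gauss-Newton, Global Convergence, Feedback Linearization, Flatness

## 1. Introduction

Let $\dot x=\phi(x,u)$ be a control system with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. Throughout, $\phi$ is $C^\infty$ and globally $\ell$-Lipschitz. For an initial state $\bar x$, a horizon $T$ and $\tau$ Euler steps of size $\Delta=T/\tau$, we study

$$\min_{w\in\mathbb R^{\tau m}}\{f(w):=h(g(w))\},\qquad g(w)=x_\tau,\qquad x_{t+1}=x_t+\Delta\phi(x_t,u_t),\qquad x_0=\bar x. \tag{1}$$

Here $w=\sqrt\Delta\,(u_0;\dots;u_{\tau-1})$, so that $\|w\|$ is the $L^2$ norm of the control. The cost $h$ is strongly convex. The choice $h=\frac12\|\cdot-y\|^2$ gives the *steering problem* with target $y$.

Write $G_k=\nabla g(w_k)$ for the transposed Jacobian of $g$. The Regularized Generalized Gauss-Newton (RGGN) algorithm, known in control as a regularized iterative linear quadratic regulator, computes

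$$w_{k+1}=w_k-\big(G_k\nabla^2h(g(w_k))G_k^\top+\nu_k \mathrm I\big)^{-1}\nabla f(w_k). \tag{2}$$

Roulet, Fazel, Srinivasa and Harchaoui [15, Theorem 1] analyze it under the assumption

$$\|\nabla g(w)\lambda\|\ge\sigma_g\|\lambda\|\quad\text{for all }w,\lambda,\text{ and some }\sigma_g>0. \tag{3}$$

They also require that $h$ has a Lipschitz gradient and Hessian, and that $g$ is $\ell_g$-Lipschitz with an $L_g$-Lipschitz gradient. For explicit regularizations $\nu_k\ge L_g\|\nabla h(g(w_k))\|$, they show that RGGN reduces any initial gap $\delta_0$ to $\varepsilon$ in $C(1+\sqrt{\delta_0})+O(\ln\ln\varepsilon^{-1})$ iterations. The constant $C$ depends only on $\ell_g,L_g,\sigma_g$ and the constants of $h$. In [16], the same authors derive (3) from a static feedback linearization with suitably bounded transformations.

Feedback linearizable systems are exceptional, and they can be steered without optimization. Assumption (3), in contrast, looks like a mild quantitative form of controllability. It is therefore natural to hope that it explains the success of the algorithm on a much larger class of systems.

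We determine how large that class is when arbitrarily short horizons are allowed.

- For control-affine dynamics with bounded second derivatives, a mesh-independent form of (3) is necessary as well as sufficient for a mesh-independent steering complexity. It is equivalent to a linear condition on the convex hull of the Jacobians of $\phi$ (Theorem 1).
- That condition covers some systems that admit only a *dynamic* feedback linearization. Up to an arbitrarily small smoothing, every system it covers admits one (Corollary 2).
- For one input, there is a converse that needs neither affinity nor uniformity in the mesh. Unless the system is a monotone cascade, RGGN fails to steer from an open set of initial controls (Theorem 3).

Sec. 2 states these results and Sec. 3 relates them to earlier work. Appendix A gives examples, including one showing that no such rigidity holds at a single fixed horizon. The proofs are in Appendices B and C.

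## 2. Convergence Analysis

**Any number of inputs.** Write $z=(x;u)$ and $\pi z=x$. Let $\mathcal K$ be the closed convex hull of the Jacobians $D\phi(z)\in\mathbb R^{n\times(n+m)}$, and let $\operatorname{ri}\mathcal K$ be its relative interior. The set $\mathcal K$ is compact, and we write its elements as $J=(A,B)$.

A *singular arc* is a nonzero Lipschitz curve $\lambda:[0,T]\to\mathbb R^n$, for some $T>0$, such that

$$\dot\lambda(s)=-A(s)^\top\lambda(s),\qquad B(s)^\top\lambda(s)=0$$

almost everywhere, for some measurable $(A(s),B(s))\in\mathcal K$. The coefficients need not come from a trajectory. There is no singular arc exactly when every linear time-varying system with coefficients in $\mathcal K$ is controllable on every interval.

A *staircase* is an orthogonal decomposition $\mathbb R^n=W_1\oplus\dots\oplus W_r$ into nonzero subspaces, together with mutually orthogonal subspaces $V_1,\dots,V_r\subset\mathbb R^{n+m}$, such that

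$$\pi V_j\subset W_1\oplus\dots\oplus W_{j-1},\qquad JV_j\subset W_1\oplus\dots\oplus W_j\quad\text{for all }J\in\mathcal K. \tag{4}$$

Thus the variables in $V_j$ are combinations of inputs and earlier states, and they do not enter the equations after the $j$th group.

Let $P_j$ be the orthogonal projector onto $W_j$. The staircase is *regular at $J$* if $P_jJV_j=W_j$ for all $j$, that is, if $V_j$ fully actuates the $j$th group. We call $J$ *regular* if some staircase is regular at $J$.

The argument behind Theorem 1 has two parts. First, (3) on short horizons lets the control move the state anywhere almost instantly. Since $D\phi$ is bounded, such a move is almost invisible to the linearized dynamic. The linearizations along trajectories can therefore imitate arbitrary switching in $\mathcal K$, so (3) excludes singular arcs.

Second, we pass from the absence of singular arcs to a staircase. This step is false for general convex sets of matrices (Appendix A). It holds here because $\mathcal K$ comes from the derivative of a Lipschitz map, and a Lipschitz function that is affine along all lines in one direction has the same slope on each of them.

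A Lipschitz dynamic that is affine in $u$ has a constant input matrix, which explains the form of $\phi$ below. We set $\sigma(T,\tau)=\inf_w\min_{\|\lambda\|=1}\|\nabla g(w)\lambda\|$.

**Theorem 1** *Let $\phi(x,u)=F(x)+Bu$, where $F$ is smooth with bounded first and second derivatives, and fix $\bar x$. The following are equivalent.*

*(a) For every $T>0$ there are $\bar\nu>0$ and $N\in\mathbb N$ with the following property. For all large $\tau$ and all $w_0,y$ with $\|g(w_0)-y\|=1$, some regularizations $\nu_k\ge\bar\nu\|g(w_k)-y\|$ make RGGN on the steering problem reach $\|g(w_k)-y\|\le1/2$ within $N$ iterations.*

*(b) For every $T>0$, $\liminf_{\tau\to\infty}\sigma(T,\tau)>0$.*

*(c) There is no singular arc.*

*If these conditions hold, every $J\in\operatorname{ri}\mathcal K$ is regular. Conversely, they hold if every $J\in\mathcal K$ is regular.*

The constants $\ell_g$ and $L_g$ can be taken independent of $\tau$ (Lemma 7). Hence the weak guarantee (a) already implies the full bound of [15], for every cost admitted there, with $C$ uniform over fine meshes.

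To relate staircases to linearization, call the system *flat at $z_0$* if there is a linear function $\eta\in\mathbb R^m$ of $z$ with the following property. Near the jet of any smooth trajectory through $z_0$, the trajectories are exactly the curves $z=\Psi(\eta,\dot\eta,\dots,\eta^{(r)})$, where $\Psi$ is smooth and the curve $\eta$ is free. This is differential flatness with a linear flat output. It implies local linearizability by dynamic feedback [4].

Call the system a *cascade* if, in some orthonormal coordinates $x^1,\dots,x^n$ and with a scalar input $x^0=u$, it reads

$$\dot x^j=\phi^j(x^{j-1},x^j,\dots,x^n),\qquad j=1,\dots,n. \tag{5}$$

Finally, let $\bar A$ be the average of $DF$ under the standard Gaussian law. We say that (a)–(c) hold *with a margin* if, for some $\theta>0$, they hold for the drift $F(x)+\theta(F(x)-\bar Ax)$.

**Corollary 2** *Consider the setting of Theorem 1.*

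*(i) For $m=1$, conditions (a)–(c) hold if and only if the system is a cascade with $\inf\partial\phi^j/\partial x^{j-1}>0$ for all $j$. It is then globally linearizable by static feedback.*

*(ii) For any $m$, conditions (a)–(c) hold with a margin if and only if every $J\in\mathcal K$ is regular. The system is then flat at every point.*

*(iii) For any $m$, if (a)–(c) hold, then replacing $F$ by its convolution with any nondegenerate Gaussian density gives a system that is flat at every point.*

The margin cannot be dropped from the equivalence in (ii), as an example in Appendix A shows. For $m\ge2$ and without a margin, we do not settle whether the unsmoothed system must be flat at generic points.

**One input and an arbitrary mesh.** A cascade is *monotone* if each $\phi^j$, with its other arguments fixed, is a nondecreasing function of $x^{j-1}$ onto $\mathbb R$.

**Theorem 3** *Let $m=1$, and let $\phi$ be smooth and globally Lipschitz, not necessarily affine in $u$.*

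*(i) Suppose the system is a monotone cascade. Then for all $\bar x$, $T>0$, $\tau\ge n$ and strongly convex $h$, we have $\min f=\min h$, and every sublevel set of $f$ is connected.*

*(ii) Otherwise, there are $\bar x$, $y$ and $T_0>0$ such that the following holds for every $T\le T_0$ and every $\tau\ge n$. Either $\|g(w)-y\|\ge1/2$ for all $w$, or the steering problem has a non-global local minimizer and a disconnected sublevel set.*

*In both alternatives of (ii), for each $\bar\nu>0$ there is a nonempty open set of initial points from which every RGGN run with nonincreasing $f(w_k)$ and $\nu_k\ge\bar\nu\|g(w_k)-y\|$ satisfies $\|g(w_k)-y\|\ge1/2$ for all $k$.*

Assumption (3) excludes both alternatives of (ii): it makes $g$ onto (Lemma 9) and makes every stationary point optimal. Consequently, if (3) holds for all initial states along any sequence of discretizations with $T\to0$, however small the constants, the system is a monotone cascade. If $\phi$ is also real analytic, the couplings $\partial\phi^j/\partial x^{j-1}$ are positive on a dense open set, where the system is locally linearizable by static feedback.

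## 3. Comparisons to Previous Work

**Gauss-Newton methods under surjectivity.** Global rates under (3) are proved in [12, 13, 15]. Yudin and Gasnikov [20] give matching lower bounds on the global order for methods of Gauss-Newton type. These works take (3) as given. The closest result on when it holds is the sufficient condition of [16], to which our results are converses. Theorem 1 also extends the guarantee to systems with no static linearization.

**Steering and control landscapes.** Lukes [11] proves global controllability for perturbations of controllable linear systems. Russell, Vuglar and Rabitz [17] give sufficient conditions for such perturbations to have no traps. For driftless systems, continuation methods converge under a strong bracket condition [3], and gradient flow converges from a rough initialization in the step-2 nilpotent case [5]. Those driftless systems have state-dependent input matrices and lie outside our Lipschitz class. The local optimality of singular trajectories is a classical subject [1], and the proof of Theorem 3 uses a discrete form of Pontryagin's needle variation.

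**Linearization and triangular forms.** Static feedback linearizability is characterized by Lie bracket conditions [8]. Flatness was introduced in [4]. The controllability and linearizability of cascades go back to Korobov [9], and surjective but degenerate couplings are treated in [10]. We derive the triangular structure from the behavior of the optimization problem, with no rank or involutivity hypothesis. There is a dual precedent for a single output, where observability under all inputs forces a triangular form [6, 19].

**Uncertain linear systems.** Enclosing the linearizations in a linear differential inclusion is a standard way to obtain sufficient conditions [2]. Theorem 1 shows that it loses nothing here. Controllability under arbitrary time variation is characterized in [14] for matrices with a prescribed zero pattern, whereas we assume no pattern. Staircase forms of a single matrix pencil are due to Van Dooren [18]. The subspaces in Lemma 4 follow the generalized Wong sequences of [7], which are used there for matrix spaces spanned by rank-one matrices. The Lipschitz property takes the place of that hypothesis in our argument.

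## References

[1] B. Bonnard and M. Chyba. *Singular Trajectories and their Role in Control Theory*. Springer, 2003.

[2] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[3] Y. Chitour. A continuation method for motion-planning problems. *ESAIM: COCV*, 12, 2006.

[4] M. Fliess, J. Lévine, P. Martin, and P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control*, 61, 1995.

[5] P. Gassiat and F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817, 2024.

[6] J.-P. Gauthier and I. Kupka. Observability and observers for nonlinear systems. *SIAM J. Control Optim.*, 32, 1994.

[7] G. Ivanyos, M. Karpinski, Y. Qiao, and M. Santha. Generalized Wong sequences and their applications to Edmonds' problems. *J. Comput. Syst. Sci.*, 81, 2015.

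[8] B. Jakubczyk and W. Respondek. On linearization of control systems. *Bull. Acad. Polon. Sci.*, 28, 1980.

[9] V. I. Korobov. Controllability and stability of certain nonlinear systems. *Differ. Uravn.*, 9, 1973.

[10] V. I. Korobov and S. S. Pavlichkov. Global properties of the triangular systems in the singular case. *J. Math. Anal. Appl.*, 342, 2008.

[11] D. L. Lukes. Global controllability of nonlinear systems. *SIAM J. Control*, 10, 1972.

[12] Yu. Nesterov. Modified Gauss-Newton scheme with worst case guarantees for global performance. *Optim. Methods Softw.*, 22, 2007.

[13] B. Polyak and A. Tremba. Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810, 2017.

[14] G. Reissig, C. Hartung, and F. Svaricek. Strong structural controllability and observability of linear time-varying systems. *IEEE Trans. Autom. Control*, 59, 2014.

[15] V. Roulet, M. Fazel, S. Srinivasa, and Z. Harchaoui. On the global convergence of the regularized generalized Gauss-Newton algorithm.

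[16] V. Roulet, S. Srinivasa, M. Fazel, and Z. Harchaoui. Complexity bounds of iterative linear quadratic optimization algorithms for discrete time nonlinear control. arXiv:2204.02322, 2022.

[17] B. Russell, S. Vuglar, and H. Rabitz. Control landscapes for a class of non-linear dynamical systems: sufficient conditions for the absence of traps. arXiv:1710.03226, 2017.

[18] P. Van Dooren. The computation of Kronecker's canonical form of a singular pencil. *Linear Algebra Appl.*, 27, 1979.

[19] D. Williamson. Observation of bilinear systems with application to biological control. *Automatica*, 13, 1977.

[20] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

# Appendix

Appendix A gives examples that delimit the results. Appendix B proves Theorem 1, Corollary 2 and Theorem 3. Appendix C collects three standard facts.

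## Appendix A. Problem Formulations and Examples

**A flexible joint.** Consider

$$\ddot p=u-(p-q)-\epsilon\tanh(\dot p-\dot q),\qquad \ddot q=-\sin q+(p-q)+\epsilon\tanh(\dot p-\dot q).$$

For $\epsilon=0$ this is a cascade in the coordinates $(\dot p,p,\dot q,q)$ with unit couplings, so RGGN converges globally.

For $\epsilon\neq0$, the derivative of the last three components of $\phi$ with respect to $\dot p$ changes direction, so the system is not a cascade. For $\tau\ge4$, the map $g$ is a bounded continuous perturbation of a surjective affine map, hence onto by Brouwer's theorem. By Theorem 3, arbitrarily weak friction of this kind creates non-global local minima on short horizons.

**Beyond static linearization.** Consider

$$\dot x^1=u^1,\quad\dot x^2=u^2,\quad\dot x^3=x^1,\quad\dot x^4=x^2,\quad\dot x^5=x^3+\sin x^2.$$

Take the state groups $(x^1,x^2),x^3,x^5,x^4$ and the actuating variables $u,x^1,x^3,x^2$. This staircase is regular on all of $\mathcal K$, so (a)–(c) hold. The distribution spanned by the input fields and their brackets with the drift is $\operatorname{span}(e_1,e_2,e_3,e_4+\cos(x^2)e_5)$. It is involutive on no open set, so there is no static linearization [8].

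**The margin.** Consider

$$\dot x^1=u^1,\quad\dot x^2=u^2,\quad\dot x^3=x^1,\quad\dot x^4=x^3+x^2-\cos x^1\sin x^2.$$

The nonconstant Jacobian entries $a=\partial_1F^4$ and $b=\partial_2F^4$ fill the square $0\le b\pm a\le2$. A singular arc has $\lambda^1=\lambda^2=0$ and a constant $\lambda^4\ne0$, which we scale to $1$. It then requires $b=0$, $\lambda^3=-a$ and $\dot\lambda^3=-1$.

On the square, $b=0$ forces $a=0$, so (c) holds. Any amplification makes $(a,b)=(0,0)$ an interior point, and $a(s)=s$, $b=0$ gives a singular arc. Thus (c) holds without a margin.

**General convex sets.** Consider the linear systems $\dot p=u$, $\dot q=p+Su$ on $\mathbb R^3\times\mathbb R^3$, with $S$ skew-symmetric and $\|S\|\le1$. On a singular arc, $\lambda_q$ is constant, $\dot\lambda_p=-\lambda_q$ and $\lambda_p=S\lambda_q$. Differentiating $\lambda_q^\top\lambda_p=0$ gives $\lambda=0$, so there is no such arc.

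Yet the relative interior point $S=0$ is not regular, since no nonzero input direction is annihilated by every $S$. The structural part of Theorem 1 therefore depends on $\mathcal K$ being generated by a Lipschitz map.

**Generic systems.** Let $n>2m$, and suppose the convex hull of $DF(\mathbb R^n)$ has an interior point $A_0$ in $\mathbb R^{n\times n}$. This asks only for $n^2+1$ affinely independent Jacobians, an open and dense condition for the uniform distance between Jacobians.

Let $\Pi$ project onto the range of $B$, and choose $\lambda(0)\neq0$ orthogonal to the ranges of $B$ and $A_0B$. The solution of $\dot\lambda=-(\mathrm I-\Pi)A_0^\top\lambda$ is a singular arc for a short time, with coefficient $A=A_0-\lambda\lambda^\top A_0\Pi/\|\lambda\|^2$. Hence (a)–(c) fail generically when $n>2m$.

**A fixed horizon.** Fix $T$ and a controllable pair $(A_0,B)$. If $\sup\|DF-A_0\|$ is small enough, Lemma 8 shows that there is no singular arc of duration $T$. The proof of (c) ⇒ (b) then gives (3) at that horizon, uniformly over fine meshes. Together with the previous example, this shows that short horizons are essential to our converses.

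## Appendix B. Convergence Analysis Proofs

### B.1. The Equivalences in Theorem 1

**(b) ⇒ (a).** For large $\tau$, Lemma 9 gives $\min f=0$. Apply [15, Theorem 1], as recalled in Sec. 1, with $\delta_0=1/2$, $\varepsilon=1/8$ and the constants of Lemma 7.

**(a) ⇒ (b).** Fix $w_0$ and a unit vector $\lambda$. Put $y=g(w_0)-\lambda$, $\epsilon=\|\nabla g(w_0)\lambda\|$ and $C=\ell_g^2+L_g$. Since $\nabla f(w)=\nabla g(w)(g(w)-g(w_0)+\lambda)$, we have

$$\|\nabla f(w)\|\le\epsilon+C\|w-w_0\|.$$

While the residual exceeds $1/2$, the step (2) has length at most $2\|\nabla f(w_k)\|/\bar\nu$. Up to and including the first index $k\le N$ with residual at most $1/2$, induction gives

$$\epsilon+C\|w_k-w_0\|\le\epsilon(1+2C/\bar\nu)^k.$$

At that index $\|w_k-w_0\|\ge1/(2\ell_g)$. Thus $\epsilon\ge \frac C{2\ell_g}(1+2C/\bar\nu)^{-N}$, a bound independent of $w_0$, $\lambda$ and $\tau$.

For the remaining implications, let $\mathcal A_T$ be the set of measurable $A:[0,T]\to\mathbb R^{n\times n}$ with $(A(s),B)\in\mathcal K$ almost everywhere. It is closed, bounded and convex in $L^2$, hence compact and metrizable in the weak topology. Define

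$$\gamma_T(A)=\min\big\{\|B^\top\lambda\|_{L^2(0,T)}:\ \dot\lambda=-A^\top\lambda,\ \|\lambda(T)\|=1\big\}.$$

By Lemma 8, $\gamma_T$ is weakly continuous. A singular arc of duration $T$ exists if and only if $\gamma_T$ vanishes somewhere on $\mathcal A_T$.

**(c) ⇒ (b).** Suppose $\|\nabla g(w)\lambda\|\to0$ along a sequence of controls, unit vectors and meshes with $\tau\to\infty$. A subsequence of the step functions $DF(x_t)$ converges weakly in $\mathcal A_T$, and we may assume that the unit vectors converge. By (6) and Lemma 8, the discrete adjoints converge to a singular arc of duration $T$.

**(b) ⇒ (c).** Let $\mathcal A_T(x)\subset\mathcal A_T$ be the weak closure of the functions $s\mapsto DF(x(s))$, over all continuous-time trajectories from $x$ with $L^2$ controls. Put $\sigma_T=\liminf_\tau\sigma(T,\tau)>0$.

*Step 1: passage to continuous time.* Given an $L^2$ control, take $u_t$ to be its average on the $t$th cell. The Euler trajectories converge uniformly by Gronwall's inequality. Formula (6) and Lemma 8 then give

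$$\gamma_T\ge\sigma_T\quad\text{on }\mathcal A_T(\bar x),\qquad\text{for every }T>0.$$

By Lemmas 7 and 9, every state can be reached from $\bar x$ in any positive time.

*Step 2: arbitrary initial states.* Take a trajectory from any state $x$. Steer from $\bar x$ to $x$ in time $\epsilon$, then follow the given trajectory with delay $\epsilon$. Since $DF$ is bounded, the resulting coefficient converges in $L^2$ to the given one as $\epsilon\to0$. Hence $\mathcal A_T(x)\subset\mathcal A_T(\bar x)$. By Lemma 9 again, any state can be reached from any other in any positive time.

*Step 3: arbitrary coefficients.* Take a step function with values $DF(\xi_1),\dots,DF(\xi_p)$, and cut its intervals of constancy into pieces of length at most $\epsilon$. During the first fraction $\epsilon$ of each piece, steer to the corresponding $\xi_i$. During the rest of the piece, apply the zero control.

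Outside a set of measure $\epsilon T$, the state is within $O(\epsilon)$ of the prescribed $\xi_i$. On that exceptional set, $DF$ is still bounded. The step function therefore belongs to $\mathcal A_T(\bar x)$.

Such step functions are weakly dense in $\mathcal A_T$. Indeed, each element of $\mathcal A_T$ is an $L^2$ limit of step functions whose values are finite convex combinations of Jacobians. Each such combination is the weak limit of fast periodic switching among those Jacobians.

We conclude that $\mathcal A_T(\bar x)=\mathcal A_T$. Thus $\gamma_T\ge\sigma_T$ on $\mathcal A_T$ for every $T$, which is (c). ∎

### B.2. Staircases and Flatness

The following lemma constructs the first stair. We state it for dynamics that need not be affine in $u$, because the induction produces such dynamics.

**Lemma 4** *Let $\phi$ be smooth and globally Lipschitz, with $n\ge1$ and no singular arc. Let $J_0=(A_0,B_0)\in\operatorname{ri}\mathcal K$. Then there are subspaces $V\subset\mathbb R^m$ and $\{0\}\ne W\subset\mathbb R^n$ such that $B_0V=W$, and $BV\subset W$ for all $(A,B)\in\mathcal K$.*

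**Proof** Let $\mathcal L=\operatorname{span}\{D_u\phi(z)-B_0:z\in\mathbb R^{n+m}\}$. Starting from $U_0=\{0\}$, choose linearly independent vectors $\lambda_1,\lambda_2,\dots$ and define subspaces $U_j\subset\mathbb R^m$ by the rules

$$B_0^\top\lambda_j\in U_{j-1},\qquad U_j=U_{j-1}+\{C^\top\lambda_j:C\in\mathcal L\}.$$

Stop at an index $k\ge0$ when no further vector can be chosen. Set $V=U_k^\perp$ and $W=\operatorname{span}(\lambda_1,\dots,\lambda_k)^\perp$.

For $B\in B_0+\mathcal L$, all the vectors $B^\top\lambda_j$ lie in $U_k$, so $BV\subset W$. If $\lambda\perp B_0V$, then $B_0^\top\lambda\in U_k$, and the stopping rule gives $\lambda\in W^\perp$. Thus $B_0V=W$.

It remains to show that $k<n$. We suppose $k=n$ and construct a singular arc.

*A surjectivity property.* Let $Q_j$ be the orthogonal projector onto $U_j\cap U_{j-1}^\perp$. We claim that

$$M_0:\mathcal L\to U_n,\qquad M_0C=\sum_{j=1}^nQ_jC^\top\lambda_j,$$

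is onto. Suppose a nonzero $v\in U_n$ is orthogonal to its range. Write $v_j=Q_jv$ and $\psi_j(x,u)=\lambda_j^\top(\phi(x,u)-B_0u)$. Taking $C=D_u\phi(z)-B_0$ gives

$$\sum_j\partial_{v_j}\psi_j\equiv0,$$

where the directional derivatives act on $u$. Also $\nabla_u\psi_i$ takes values in $U_i$, so $\partial_{v_j}\psi_i\equiv0$ for $i<j$.

Let $j$ be the largest index with $v_j\neq0$. Differentiating the displayed identity along $v_j$ yields

$$\partial_{v_j}^2\psi_j=-\sum_{i<j}\partial_{v_i}\partial_{v_j}\psi_i\equiv0.$$

So $\psi_j$ is affine on every line parallel to $(0;v_j)$. Since $\psi_j$ is Lipschitz, its restrictions to two such lines differ by a bounded amount, and their slopes agree.

Therefore $\lambda_j^\top(D_u\phi(z)-B_0)v_j$ is constant in $z$. The constant is zero, because $B_0$ is a limit of convex combinations of the matrices $D_u\phi(z)$. Hence $v_j$ is orthogonal to $C^\top\lambda_j$ for all $C\in\mathcal L$. It is also orthogonal to $U_{j-1}$, and so to $U_j$. As $v_j\in U_j$, this contradicts $v_j\ne0$ and proves the claim.

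*A stable family of annihilators.* Put $\lambda^\epsilon=\sum_j\epsilon^j\lambda_j\ne0$ and $R_\epsilon=\sum_j\epsilon^{-j}Q_j$, which is invertible on $U_n$. The rules defining the $U_j$ give

$$R_\epsilon C^\top\lambda^\epsilon=\sum_{i\le j}\epsilon^{j-i}Q_iC^\top\lambda_j=M_0C+O(\epsilon\|C\|),\qquad R_\epsilon B_0^\top\lambda^\epsilon=\sum_{i<j}\epsilon^{j-i}Q_iB_0^\top\lambda_j=O(\epsilon).$$

For small $\epsilon>0$, the map $C\mapsto C^\top\lambda^\epsilon$ therefore sends $\mathcal L$ onto $U_n$. Moreover, the equation $(B_0+C)^\top\lambda^\epsilon=0$ has a solution $C\in\mathcal L$ of norm $O(\epsilon)$.

Since the $\lambda_j$ span $\mathbb R^n$, the vectors $B_0^\top\lambda$ and $C^\top\lambda$ lie in $U_n$ for every $\lambda$ and every $C\in\mathcal L$. It follows that $(B_0+C)^\top\lambda=0$ has a least-norm solution $C(\lambda)\in\mathcal L$ for all $\lambda$ near $\lambda^\epsilon$, and that this solution is smooth in $\lambda$.

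*The singular arc.* The space $\mathcal L$ is the projection of $\operatorname{span}(\mathcal K-J_0)$ onto the input block. Choose a linear right inverse $C\mapsto(\Gamma C,C)$ of this projection. Because $J_0\in\operatorname{ri}\mathcal K$, we can fix $\epsilon$ so small that

$$\big(A_0+\Gamma C(\lambda),\,B_0+C(\lambda)\big)\in\mathcal K\qquad\text{for all }\lambda\text{ near }\lambda^\epsilon.$$

The local solution of $\dot\lambda=-(A_0+\Gamma C(\lambda))^\top\lambda$ from $\lambda^\epsilon$ is then a singular arc, a contradiction. ∎

**End of the proof of Theorem 1.** We first show, by induction on $n$, that for any smooth Lipschitz dynamic with no singular arc, every $J_0\in\operatorname{ri}\mathcal K$ is regular.

Take $V,W$ from Lemma 4, and set $V_1=\{0\}\times V$ and $W_1=W$. If $W=\mathbb R^n$, we are done. Otherwise, let $P$ project onto $W^\perp$. The map $P\phi$ is constant along $V_1$, so it defines a smooth Lipschitz dynamic on $V_1^\perp$. Its state is $Px$, and its inputs are the components of $x$ in $W$ and of $u$ in $V^\perp$.

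The Jacobian hull of this reduced dynamic is the image of $\mathcal K$ under $J\mapsto PJ|_{V_1^\perp}$. Linear maps preserve relative interiors, so the image of $J_0$ is a relative interior point.

The equations of a singular arc can be written as

$$\dot\lambda^\top\pi v+\lambda^\top J(s)v=0\qquad\text{for all }v\in\mathbb R^{n+m}.$$

Suppose the reduced dynamic had a singular arc $\lambda(s)\in W^\perp$. Lift its coefficients measurably to $\mathcal K$, for instance by least-norm selection. The equation then holds for $v\in V_1^\perp$. It also holds for $v\in V_1$, since $\pi v=0$ and $Jv\in W$. This would give a singular arc of $\phi$.

The induction hypothesis therefore applies to the reduced dynamic. Placing $(W_1,V_1)$ before its staircase gives a staircase regular at $J_0$.

Conversely, suppose every $J\in\mathcal K$ is regular. Regularity of a given staircase is an open condition, so finitely many staircases suffice to cover $\mathcal K$. Along a singular arc, one of them is regular at $J(s)$ on a set $E$ of times of positive measure.

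Assume that $P_i\lambda=0$ almost everywhere on $E$ for all $i<j$. A Lipschitz function has zero derivative almost everywhere on its zero set, so $P_i\dot\lambda=0$ almost everywhere on $E$ as well. For $v\in V_j$, condition (4) reduces the arc equation to $\lambda^\top P_jJ(s)v=0$. Regularity gives $P_j\lambda=0$ almost everywhere on $E$.

By induction, $\lambda$ vanishes at some time. It solves a linear differential equation, so it vanishes identically, a contradiction. ∎

**Lemma 5** *If a staircase is regular at $D\phi(z_0)$, the system is flat at $z_0$.*

**Proof** Shrink each $V_j$ so that $P_jD\phi(z_0):V_j\to W_j$ is bijective. This preserves (4). Decompose $z=\eta+v_1+\dots+v_r$, with $v_j\in V_j$ and $\eta$ in the orthogonal complement of all the $V_j$. That complement has dimension $m$.

By (4), the system is equivalent to

$$P_j\pi(\dot\eta+\dot v_{j+1}+\dots+\dot v_r)=P_j\phi(\eta+v_j+\dots+v_r),\qquad j=r,\dots,1.$$

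By the implicit function theorem, the $j$th equation is locally equivalent to a smooth formula for $v_j$ in terms of $\eta,v_{j+1},\dots,v_r$ and their first derivatives. Solving in the order $r,\dots,1$ expresses $z$ through $\eta,\dots,\eta^{(r)}$ and leaves no equation on $\eta$. ∎

**Proof of Corollary 2** An average of $D\phi$ against a positive density lies in $\operatorname{ri}\mathcal K$. Otherwise, some affine function would be nonnegative on $\mathcal K$, not identically zero there, and zero at the average. By continuity it would vanish at every Jacobian, hence on $\mathcal K$, a contradiction.

(iii) All Jacobians of the smoothed system lie in $\operatorname{ri}\mathcal K$. By Theorem 1, each is regular for some staircase of $\phi$, and this is also a staircase of the smoothed system. Apply Lemma 5.

(ii) Let $\bar J=(\bar A,B)\in\operatorname{ri}\mathcal K$. The amplified system has Jacobian hull $\mathcal K_\theta=\bar J+(1+\theta)(\mathcal K-\bar J)$. This set has the same affine hull as $\mathcal K$, hence the same staircases, and $\mathcal K\subset\operatorname{ri}\mathcal K_\theta$. By Theorem 1, a margin therefore makes all of $\mathcal K$ regular.

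Conversely, the regular matrices form an open subset of the affine hull. If this subset contains the compact set $\mathcal K$, it contains $\mathcal K_\theta$ for small $\theta$, and Theorem 1 gives a margin. Flatness follows from Lemma 5.

(i) Assume (c), and take a staircase that is regular at some point of $\operatorname{ri}\mathcal K$. Then $\dim V_j\ge\dim W_j\ge1$. Since $\ker\pi$ is a line, $V_1=\ker\pi$ and $W_1$ is a line. Inductively, (4) and orthogonality force $V_j=W_{j-1}\times\{0\}$ and $\dim W_j=1$. This is the form (5).

Suppose the $j$th coupling entry vanishes at some $(A,B)\in\mathcal K$. Then $W_1\oplus\dots\oplus W_{j-1}$ is a proper $A$-invariant subspace containing the range of $B$. This constant pair is uncontrollable, which contradicts (c). By compactness and convexity, each coupling has a constant sign and is bounded away from zero. Orienting the axes in turn makes all couplings positive. The converse follows from the last assertion of Theorem 1.

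Finally, consider $x^n$ and its first $n$ time derivatives as functions of $(x^n,\dots,x^1,u)$. This map is triangular. Its diagonal derivatives are products of couplings, so they are bounded below by positive constants. The map is therefore a global diffeomorphism, as is its restriction to the state variables, and it turns the system into a chain of integrators. ∎

### B.3. Proof of Theorem 3

Say that the system has *depth $k$* if, in some orthonormal coordinates, its first $k$ equations are as in a monotone cascade and the remaining ones read

$$\dot\xi=\psi(\xi,v),\qquad \xi=(x^{k+1};\dots;x^n),\quad v=x^k.$$

Every single-input system has depth $0$. Depth $n$ means that the system is a monotone cascade.

**Lemma 6** *For a system of depth $k$ and $\tau\ge n$, the values $v_0,\dots,v_{k-1}$ do not depend on $w$. The map*

$$\Theta:\mathbb R^\tau\to\mathbb R^\tau,\qquad\Theta(w)=(v_k,\dots,v_{\tau-1},x^k_\tau,\dots,x^1_\tau),$$

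*is continuous, proper and onto, and the preimage of every connected set is connected.*

**Proof** By induction on $t$, the coordinate $x^j_t$ depends only on $u_0,\dots,u_{t-j}$ for $j\le k$, and $\xi_t$ depends only on $u_0,\dots,u_{t-k-1}$. With the earlier controls fixed, $x^j_{t+j}$ is a composition of nondecreasing surjective functions of $u_t$.

Thus the component of $\Theta$ with index $t\in\{0,\dots,\tau-1\}$ depends only on $u_0,\dots,u_t$, and is nondecreasing and onto in $u_t$. Solving one equation at a time shows that $\Theta$ is onto.

Since $\Theta$ is Lipschitz, each component diverges with its last variable, uniformly for bounded values of the earlier ones. Hence $\Theta$ is proper.

We now use twice the fact that a closed continuous surjection with connected fibers has connected preimages of connected sets. Fix a value of $\Theta$. The solutions $(u_0,\dots,u_t)$ of the first $t+1$ equations form a compact set. This set projects onto the corresponding set for $t-1$, with intervals as fibers. By induction, the fibers of $\Theta$ are connected. As a proper map, $\Theta$ is closed, and the last claim follows. ∎

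**Proof of (i)** Apply Lemma 6 with $k=n$. Then $g$ is $\Theta$ followed by a coordinate projection. It is onto, and each sublevel set of $f$ is the preimage under $\Theta$ of a convex set. ∎

**Proof of (ii)** Let $k<n$ be the largest depth of the system.

*Case 1: the function $v\mapsto\mu^\top\psi(\xi,v)$ is monotone for every $\xi$ and $\mu$.* For fixed $\xi$, any two nonzero values of $\partial_v\psi$ are positively proportional, since otherwise some $\mu$ would give them opposite signs. So $\psi(\xi,\cdot)$ moves monotonically along a line.

Suppose $\psi(0,\cdot)$ covered its whole line. Because $\|\psi(\xi,v)-\psi(0,v)\|\le\ell\|\xi\|$, every $\psi(\xi,\cdot)$ would cover a parallel line in the same direction. Taking that direction as the next axis would give depth $k+1$, contrary to the choice of $k$.

Hence $\psi(0,\mathbb R)\subset p+\mathbb R_+e$ for some point $p$ and unit vector $e$. Start from $\bar x=0$. Then

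$$\xi_{t+1}-\xi_t=\Delta(a_te+\rho_t),\qquad a_t\ge0,\quad\|\rho_t\|\le\|p\|+\ell\|\xi_t\|.$$

Put $S=\Delta\sum_ta_t$ and $R=\max_t\|\xi_t\|$, so that $R\le S+T\|p\|+\ell TR$. If $\ell T\le1/2$, then $R\le2S+2T\|p\|$, and

$$e^\top\xi_\tau\ge S-T\|p\|-\ell TR\ge-2T\|p\|.$$

For small $T$, every control therefore ends at distance at least $1/2$ from $y=(0;-e)$. This proves all claims in Case 1.

*Case 2: one of these functions is not monotone.* After changing the sign of $\mu$ if needed, there are $\bar\xi$, a unit vector $\mu$, numbers $a<v^*<b$ and $c>0$ such that

$$\mu^\top\psi(\bar\xi,v^*)\ge c+\max\{\mu^\top\psi(\bar\xi,a),\ \mu^\top\psi(\bar\xi,b)\}.$$

Take $\bar x=(0;\bar\xi)$ and $y=(0;\bar\xi+\mu)$. By Lemma 6, $f=\tilde f\circ\Theta$, where

$$\tilde f(v_k,\dots,v_{\tau-1},\zeta)=\tfrac12\|\xi_\tau-\bar\xi-\mu\|^2+\tfrac12\|\zeta\|^2,\qquad \xi_{t+1}=\xi_t+\Delta\psi(\xi_t,v_t).$$

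Consider the box $Q=[a,b]^{\tau-k}\times[-1,1]^k$. The values $v_0,\dots,v_{k-1}$ are those of the uncontrolled trajectory, so they are bounded for $T\le1$. On $Q$ we therefore have $\xi_t=\bar\xi+O(T)$. Here and below, the constants do not depend on $\tau$.

Take a point of $Q$ with some $v_t\in\{a,b\}$, and replace that coordinate by $v^*$. Then $\xi_{t+1}$ changes by $\Delta d$, where $\|d\|\le\ell(b-a)$ and $\mu^\top d\ge c-O(T)$. The remaining steps alter this difference by at most $(e^{\ell T}-1)\Delta\|d\|$. If $\xi'_\tau$ denotes the new endpoint, the change in $\tilde f$ is

$$(\xi'_\tau-\xi_\tau)^\top\Big(\frac{\xi'_\tau+\xi_\tau}2-\bar\xi-\mu\Big)\le-\Delta\big(c-O(T)\big).$$

This is negative for small $T$. A point with $\zeta\neq0$ is not a minimizer either. So all minimizers of $\tilde f$ on $Q$ are interior.

Let $\Omega=\Theta^{-1}(\operatorname{int}Q)$. This set is open and bounded, and $\Theta(\partial\Omega)\subset\partial Q$. Since $\Theta$ is onto,

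$$f_\Omega:=\min_{\overline\Omega}f<\min_{\partial\Omega}f.$$

For small $T$, we also have $\|g-y\|\ge1-O(T)\ge1/2$ on $\overline\Omega$. If some control has residual below $1/2$, it lies outside $\overline\Omega$. The minimizers in $\Omega$ are then non-global local minimizers, and the set $\{f\le f_\Omega\}$ is disconnected.

Finally, let $\Omega_\epsilon=\{w\in\Omega:f(w)<f_\Omega+\epsilon\}$, a nonempty open set. By compactness, $\sup_{\Omega_\epsilon}\|\nabla f\|\to0$ as $\epsilon\to0$, while the distance from $\Omega_\epsilon$ to $\partial\Omega$ stays bounded below. An RGGN step from $\Omega_\epsilon$ has length at most $2\|\nabla f\|/\bar\nu$, so for small $\epsilon$ it ends in $\Omega$. If it does not increase $f$, it ends in $\Omega_\epsilon$. Every such run started in $\Omega_\epsilon$ therefore stays there. ∎

## Appendix C. Helper Lemmas

**Lemma 7** *In the setting of Theorem 1, $g$ and $\nabla g$ have Lipschitz constants $\ell_g,L_g>0$ independent of $\tau$ and $\bar x$. Moreover,*

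$$\|\nabla g(w)\lambda\|^2=\Delta\sum_{t=1}^\tau\|B^\top\lambda_t\|^2,\qquad\lambda_\tau=\lambda,\quad\lambda_t=(\mathrm I+\Delta DF(x_t))^\top\lambda_{t+1}. \tag{6}$$

*The continuous-time endpoint map on $L^2(0,T)$ satisfies the same bounds. Its gradient applied to $\lambda$ is $B^\top\lambda(\cdot)$, where $\dot\lambda=-DF(x(s))^\top\lambda$ and $\lambda(T)=\lambda$.*

**Proof** The first variation in a direction $v$ satisfies $y_{t+1}=(\mathrm I+\Delta DF(x_t))y_t+\sqrt\Delta Bv_t$ with $y_0=0$. Hence $\|y_t\|\le e^{\ell T}\ell\sqrt T\|v\|=:\ell_g\|v\|$, and transposing the recursion gives (6).

The second variation satisfies the same recursion with forcing term $\Delta D^2F(x_t)[y_t,y_t]$. Its norm is at most $Te^{\ell T}\|D^2F\|_\infty\ell_g^2\|v\|^2$. In continuous time, integrals replace the sums. ∎

**Lemma 8** *Let $A_i$ be uniformly bounded matrix functions that converge weakly in $L^2(0,T)$ to $A$. Solutions of $\dot\lambda=-A_i^\top\lambda$ with convergent terminal values converge uniformly to the corresponding solution for $A$. The same holds for the interpolated discrete adjoints in (6), when $A_i$ is the step function $DF(x_t)$ and the mesh size tends to zero.*

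**Proof** The curves are uniformly bounded and uniformly Lipschitz, so every subsequence has a uniformly convergent subsequence. They satisfy $\lambda_i(s)=\lambda_i(T)+\int_s^TA_i^\top\lambda_i$, with an additional $O(\Delta)$ error in the discrete case. Uniform convergence of $\lambda_i$ and weak convergence of $A_i$ allow passage to the limit. The limiting equation has a unique solution. ∎

The last lemma is the classical continuation argument of Hadamard.

**Lemma 9** *A map $g$ from a Hilbert space to $\mathbb R^n$ that has a locally Lipschitz gradient and satisfies (3) is onto.*

**Proof** Given $y$, the vector field $\nabla g\,(\nabla g^\top\nabla g)^{-1}(y-g(0))$ is locally Lipschitz and has norm at most $\|y-g(0)\|/\sigma_g$. Its integral curve $w(s)$ from $0$ therefore exists on $[0,1]$. Along this curve $\frac d{ds}g(w(s))=y-g(0)$, so $g(w(1))=y$. ∎
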